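# Lists of Deep Location-Scale Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a fraction $\varepsilon$ of the data can be trusted, one estimate has to be replaced by a list. We ask how long a list of location-scale fits must be if every subpopulation of weight at least $\varepsilon$ is to find in it a fit of Student depth at least $\delta$. No distributional assumption is made. For fixed $\delta$ and $\varepsilon\to0$, the worst-case length is of order $\varepsilon^{-4}$ if $1/4<\delta<1/3$, of order $\varepsilon^{-2}$ if $1/6<\delta<1/4$, and nearly linear, but never linear, in $1/\varepsilon$ if $0<\delta<1/6$. For every $\delta<1/52$ such that $1/(4\delta)$ is not an integer, the exact order is $\varepsilon^{-1}\alpha_k(1/\varepsilon)$, where $k=\lceil1/(4\delta)\rceil$ and $\alpha_k$ is the $k$-th function of the inverse Ackermann hierarchy. The cost of depth thus has infinitely many phase transitions. The same bounds hold for center nets of points on a circle.

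*Key words and phrases.* Center net; Centerpoint theorem; Hyperbolic geometry; Inverse Ackermann function; List-decodable estimation; Student depth.

## 1. Introduction

The Student depth of Mizera and Müller (2004) measures how well a pair of location and scale fits a univariate distribution. By their centerpoint theorem, every distribution has a fit of depth at least $1/3$. This paper studies the simultaneous form of that theorem: how many fits are needed to serve all subpopulations of weight $\varepsilon$ at once? This is what robust estimation by maximum depth turns into when the contamination is in the majority.

Section 2 recalls the geometry of the depth. Section 3 formulates the problem and relates it to earlier work. The results are in Section 4. The main one, Theorem 2, gives the exact order of the shortest list for all small depths outside a sequence of critical values, and shows that the order changes at each of these values.

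Section 5 constructs the lists, and Section 6 constructs data for which they cannot be shortened. Both constructions exploit the tree-like shape of convex hulls in the Lobachevski plane. Section 7 records what remains unsettled. The proofs are collected in the Appendix.

## 2. The Student depth and its geometry

A **fit** is a pair $\theta=(\mu,\sigma)$ with $\sigma\ge0$. Its **Student depth** with respect to a probability $Q$ on $\mathbb R$ is
$$
d(\theta,Q)=\inf_{u\ne0}Q\{y:u^T\psi_\theta(y)\ge0\},\qquad
\psi_\theta(y)=\bigl(y-\mu,\ (y-\mu)^2-\sigma^2\bigr)^T .
$$
For a finite collection $V$ of datapoints, $D(\theta,V)$ denotes the same infimum with $Q$ replaced by the counting measure of $V$.

Lift $y$ to $(y,y^2)$ and $\theta$ to $(\mu,\mu^2+\sigma^2)$. The Student depth then becomes the bivariate halfspace depth of data on a parabola. The chord joining $a$ and $b$ corresponds to the **arch**
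$$
\sigma^2=(\mu-a)(b-\mu).
$$
A fit is **below** or **above** this arch if the left side is smaller or larger than the right side. For $\sigma>0$, the arch through $\theta$ that starts at $y$ ends at
$$
\iota_\theta(y)=\mu-\sigma^2/(y-\mu).
$$

Arches are lines of the Poincaré plane, and the depth is invariant under Möbius transformations (Mizera and Müller 2004, Theorems 3 and 5). We therefore view the sample space as the circle $\mathbb R\cup\{\infty\}$, with $\psi_\theta(\infty)=(0,1)^T$, and order the datapoints cyclically. In the Klein disk, arches are straight chords of this circle.

## 3. Lists of fits

**Definition 1.** A set of fits is an **$(\varepsilon,\delta)$-list** for a probability $P$ on $\mathbb R$ if, for every probability $Q$ with $\varepsilon Q\le P$, it contains a fit $\theta$ with $d(\theta,Q)\ge\delta$. We write $N(\varepsilon,\delta)$ for the supremum, over all $P$, of the size of the smallest such list.

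The condition $\varepsilon Q\le P$ says that $P=\varepsilon Q+(1-\varepsilon)R$ for some contaminating distribution $R$. Suppose that $P$ is the empirical distribution of $n$ observations, that at least $\varepsilon n$ of them form a sample from $Q_0$, and that the others are arbitrary. The sets in the definition of the depth are intervals or their complements. Hence the list contains a fit whose depth with respect to $Q_0$ is at least $\delta$ minus twice the Kolmogorov distance between the good sample and $Q_0$. Nothing has to be known about $Q_0$.

For location alone, the problem is immediate. If $\delta<1/2$, then $\lceil1/((1-2\delta)\varepsilon)\rceil$ equally spaced quantiles of $P$ include a point between the $\delta$- and $(1-\delta)$-quantiles of every admissible $Q$. The phenomena described below are caused by the scale parameter.

Estimation by lists was proposed by Balcan, Blum, and Vempala (2008) and by Charikar, Steinhardt, and Valiant (2017). Its guarantees usually rest on assumptions about the good data; see Ivkov and Kothari (2022) for covariances, and Chen, Compton, Kane, and Li (2025) for the trade-off between list size and accuracy.

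The closest earlier notion is the *center net* of Har-Peled and Jones (2019). For points in $\mathbb R^d$, they construct a set of size roughly $\varepsilon^{-O(d^2)}$ that contains a point of depth $\Omega(1/(d\log(1/\varepsilon)))$ in every part of weight $\varepsilon$ cut out by a convex set. Every subset of points on a parabola or a circle is cut out in this way. Our lists are therefore center nets for such points, and our lower bounds are lower bounds for planar center nets.

Requiring only positive depth leads to *weak $\varepsilon$-nets*. Chazelle et al. (1995) used hyperbolic geometry to find weak nets of size $O(1/\varepsilon)$ for regular polygons. Alon, Kaplan, Nivasch, Sharir, and Smorodinsky (2008) obtained $O(\varepsilon^{-1}\alpha(1/\varepsilon))$ for all planar sets in convex position, where $\alpha$ is the inverse Ackermann function. Bukh, Matoušek, and Nivasch (2011) proved lower bounds of a similar kind for convex curves in dimension three and higher. These results do not address a prescribed depth $\delta>0$.

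## 4. The length of the shortest list

Let $f^{(s)}$ denote the $s$-th iterate of $f$. Put
$$
A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha_k(x)=\min\{s:A_k(s)\ge x\}.
$$
Thus $\alpha_2=\lceil\log_2\rceil$ and $\alpha_3=\log^*$. Every $\alpha_k$ tends to infinity, $\alpha_{k+1}=o(\alpha_k)$, and $\alpha$ grows more slowly than all of them. Below, $\delta>0$ is fixed, $\varepsilon\to0$, and the implied constants may depend on $\delta$ and $k$.

**Theorem 1.**

*(i) If $1/4<\delta<1/3$, then $N(\varepsilon,\delta)\asymp\varepsilon^{-4}$.*

*(ii) If $1/6<\delta<1/4$, then $N(\varepsilon,\delta)\asymp\varepsilon^{-2}$.*

*(iii) If $\delta<1/6$, then $N(\varepsilon,\delta)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

**Theorem 2.** *Let $k\ge3$ be an integer.*

*(i) If $\delta>1/(4k)$, then $N(\varepsilon,\delta)=\Omega(\varepsilon^{-1}\alpha_k(1/\varepsilon))$.*

*(ii) If $\delta<1/(4k-2)$, or if $k\ge14$ and $\delta<1/(4k-4)$, then $N(\varepsilon,\delta)=O(\varepsilon^{-1}\alpha_k(1/\varepsilon))$.*

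*In particular, if $\delta<1/52$ and $1/(4\delta)$ is not an integer, then*
$$
N(\varepsilon,\delta)\asymp\frac1\varepsilon\,\alpha_{\lceil1/(4\delta)\rceil}\Bigl(\frac1\varepsilon\Bigr).
$$

Thus no fixed positive depth can be guaranteed by lists of linear length, or even of the length that suffices for weak nets. All the lower bounds already hold for finite samples without ties and their subsamples.

## 5. Construction of short lists

Replacing $P$ by its quantiles reduces the upper bounds for $\delta<1/4$ to a statement about finite sets.

**Theorem 3.** *Let $m\ge2$ be an integer, and let $t$ and $\Phi$ be given by one of the following:*

*(a) $t=4m$ and $\Phi(r)=r^2$;*

*(b) $t=(4p+2)m$ and $\Phi(r)=r\,\alpha_{p+1}(r)$, with an integer $p\ge1$;*

*(c) $t=4pm$ and $\Phi(r)=r\,\alpha_{p+1}(r)$, with an integer $p\ge13$.*

*For any $r\ge t$ datapoints, there is a list of at most $C_t\Phi(r)$ fits such that every collection $V$ of $t$ of the datapoints satisfies $D(\theta,V)\ge m$ for some listed $\theta$. The constant $C_t$ depends only on $t$.*

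We describe the list for distinct datapoints, rescaled to lie in $[0,1)$. Fix an odd integer $q>t^2$. For each of the shifts $0,1/q,\dots,(q-1)/q$, form the binary tree of the shifted data. Its leaves are the datapoints, and its inner vertices are the half-open dyadic intervals with datapoints in both halves. Fits obtained from a tree are shifted back at the end.

An inner vertex $J$ divides the data into three **branches**: those in its left half, in its right half, and outside $J$. A tree is **adapted** to $V$ if any two points $x,y\in V$ lie in a common dyadic interval of length at most $2q|x-y|$. The following shifting device is familiar from Chan (1998).

**Lemma 1.** *For every $t$-point set $V$, one of the $q$ trees is adapted to $V$.*

For an inner vertex $J=[a,a+|J|)$ and an integer $M$, let
$$
\Gamma_J=\{a+|J|\,i/M:\ i\in\mathbb Z,\ |i|\le M^2\}.
$$
Let $\Lambda(J,K)$ be the set of crossing points of pairs of arches with endpoints in $\Gamma_J\cup\Gamma_K$. Its size is bounded in terms of $M$ alone. The next lemma says that two vertices are enough to locate a deep fit, however far apart their scales are.

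**Lemma 2.** *Let $t\ge4m$. There is an $M$, depending only on $t$ and $q$, with the following property. Let the tree be adapted to a $t$-point set $V$, and let $J,K$ be inner vertices. Then $\Lambda(J,K)$ contains a fit with $D(\theta,V)\ge m$ in each of these cases.*

*(i) $J\ne K$. The two branches at $J$ that do not lead to $K$ contain fewer than $m$ points of $V$ each, and at least $m$ together. The same holds with $J$ and $K$ exchanged.*

*(ii) $K$ lies on the path from $J$ to some $b\in V$, possibly $K=J$, and at least $m$ points of $V$ lie outside the branch at $J$ containing $b$. Moreover, $V$ splits into three cyclic intervals $U,W,O$ of at least $m$ points each, where $O$ is the part of $V$ in the branch at $K$ containing $b$, and the two neighboring points at which $U$ meets $W$ lie in different branches at $J$.*

In case (a) of Theorem 3, we use all pairs $J,K$. In the other cases we keep only a sparse set of pairs. Shortcuts of this kind, and their connection with the functions $\alpha_k$, go back to Yao (1982), Chazelle (1987), and Alon and Schieber (1987). Our version combines the heavy edges of Sleator and Tarjan (1983) with the critical vertices of Gazit, Miller, and Teng (1988).

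Let $s(v)$ be the number of vertices in the subtree of $v$. The **heavy child** of an inner vertex is a child with the larger subtree, ties being broken arbitrarily. The other child is **light**. Let $s^*(v)$ be the size of the subtree of the heavy child, with $s^*(v)=0$ for a leaf. Put
$$
\mathcal C_i=\{v:\ (s^*(v),s(v)]\text{ contains a multiple of }2^i\}.
$$
Next, define
$$
\beta(i)=2^{\lfloor i/2\rfloor+1},\qquad E_1(i)=i+1,\qquad E_{j+1}(i)=E_j^{(\beta(i))}(i).
$$
A pair of integers is **admissible** if it has one of the forms
$$
\bigl(0,E_p^{(s)}(0)\bigr),\ s\ge0,\qquad\text{or}\qquad \bigl(i,E_j^{(s)}(i)\bigr),\ i\ge0,\ 1\le j<p,\ 0\le s<\beta(i).
$$
A pair of vertices $(v,w)$ is a **link** if, for some admissible $(i,i')$, we have $v\in\mathcal C_i$, $w\in\mathcal C_{i'}$, and the path from $v$ to $w$ contains at most three vertices of $\mathcal C_{i'}$. In particular, every pair $(v,v)$ is a link.

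**Lemma 3.**

*(i) The sets $\mathcal C_i$ decrease, and $\mathcal C_0$ contains all vertices. If $v\notin\mathcal C_i$, then the subtree of its light child does not meet $\mathcal C_i$.*

*(ii) A path that avoids $\mathcal C_{i+1}$ contains at most three vertices of $\mathcal C_i$.*

*(iii) For every integer $I\ge0$, there are $0=i_0\le i_1\le\dots\le i_p=I$ whose consecutive pairs are admissible.*

*(iv) For fixed $p$, the number of links is $O(r\,\alpha_{p+1}(r))$.*

In cases (b) and (c), the list contains $\Lambda(v,w)$ for every link between inner vertices. It also contains one **plumb fit** for every link $(v,w)$ such that $w$ is an inner vertex and $v$ lies in its subtree. To obtain this fit, follow heavy children from $v$ down to a leaf $e$, and take the point with $\mu=e$ on the arch joining the extreme leaves of $w$.

The factor 4 in Theorem 2 has a simple origin. The points of $V$ hang on the two sides of a path in the tree. Each step in the hierarchy adds one link at each end of this path, and each link can overlook a mass just below $\delta$ on each side.

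## 6. Data that require long lists

Call a finite set of real numbers **generic** if no three of its arches pass through a common fit with $\sigma>0$. Generic sets of any size exist in any interval, since each new point has to avoid only finitely many values.

Let $n_0=1$ and $n_j=n_{j-1}(n_{j-1}+1)$, so that $n_j<2^{2^j}$. A **block of level** 0 is an interval of length $L_0=1$. A block of level $j$ is an interval of length $L_j$ that contains $n_{j-1}+1$ translates of the block of level $j-1$, its **children**. It thus contains $n_j$ blocks of level 0.

The relative positions of the centers of the children form a generic subset of $(0,1)$. Let $\gamma$ be the smallest spacing among these positions, 0, and 1, and put
$$
g_j=\gamma L_j/2,\qquad h_j=g_j\big/\bigl(3\sqrt{L_{j-1}}\bigr).
$$
We take $L_j$ so large that the following hold.

- **(H1)** The children are at distance at least $g_j$ from each other and from the ends of the block, and $g_j\ge10L_{j-1}^2$.
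- **(H2)** For any fit with $\sigma\ge h_j$, at most two pairs of children are joined by an arch through that fit.

Condition (H2) holds for large $L_j$ by compactness. After division by $L_j$, the children shrink to a generic set, while $h_j/L_j$ stays fixed.

The data are the endpoints of all blocks within a block of level $H$. There are fewer than $4n_H$ of them. The difficult subsamples are formed as follows. Choose levels
$$
0=j_1<j_2<\dots<j_k<j_{k+1}=j_k+1\le H,
$$
and two chains of blocks $I_1\subset\dots\subset I_k$ and $I_1'\subset\dots\subset I_k'$. Here $I_i$ and $I_i'$ have level $j_i$, and $I_k,I_k'$ are distinct children of one block. The $4k$ endpoints of these blocks form a **double chain**.

**Lemma 4.** *Let $k\ge2$, fix the levels, and choose a double chain $V$ with these levels uniformly at random. For a fit $\theta$, let $c$ be the least nonnegative integer with $10\sigma^2<g_{c+1}$, where $g_{H+1}=\infty$. Then*
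$$
\Pr\{D(\theta,V)\ge2\}\le\frac4{n_H}\sum_{i=1}^{k-1}n_{j_i}\,1\{j_{i+1}\le c\le j_{k+1}\}.
$$

Theorem 2(i) follows by choosing the levels at random as well, so that no value of $c$ is useful often. Rapidly growing trees with randomly chosen paths also underlie the lower bound of Pettie (2006) for the verification of spanning trees.

## 7. Conclusion and open problems

Maximum depth estimation of location and scale extends to any proportion of contamination, without assumptions on the good data. Below depth $1/6$ it needs only slightly more than $1/\varepsilon$ fits, and Theorem 2 measures the excess.

The description is not complete at every $\delta$. We have not determined the order at the critical values $1/3$, $1/4$, $1/6$, and $1/(4k)$. Between $1/52$ and $1/6$, our bounds agree on the intervals $(1/(4k),1/(4k-2))$ with $k\ge3$. At all remaining $\delta<1/6$, they differ by one step of the hierarchy. The constant $M$ comes from a compactness argument, and an explicit value would be needed for computation. The corresponding questions for other likelihood depths, and for multivariate location and scatter, are not treated here.

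## References

Alon, N., Kaplan, H., Nivasch, G., Sharir, M., and Smorodinsky, S. (2008), "Weak ε-Nets and Interval Chains," *Journal of the ACM*, 55, Article 28.

Alon, N. and Schieber, B. (1987), "Optimal Preprocessing for Answering On-Line Product Queries," Technical Report 71/87, Tel Aviv University; arXiv:2406.06321.

Balcan, M.-F., Blum, A., and Vempala, S. (2008), "A Discriminative Framework for Clustering via Similarity Functions," in *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Bukh, B., Matoušek, J., and Nivasch, G. (2011), "Lower Bounds for Weak Epsilon-Nets and Stair-Convexity," *Israel Journal of Mathematics*, 182, 199–228.

Chan, T. M. (1998), "Approximate Nearest Neighbor Queries Revisited," *Discrete and Computational Geometry*, 20, 359–373.

Charikar, M., Steinhardt, J., and Valiant, G. (2017), "Learning from Untrusted Data," in *Proceedings of the 49th ACM Symposium on Theory of Computing*.

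Chazelle, B. (1987), "Computing on a Free Tree via Complexity-Preserving Mappings," *Algorithmica*, 2, 337–361.

Chazelle, B., Edelsbrunner, H., Grigni, M., Guibas, L., Sharir, M., and Welzl, E. (1995), "Improved Bounds on Weak ε-Nets for Convex Sets," *Discrete and Computational Geometry*, 13, 1–15.

Chen, Z., Compton, S., Kane, D., and Li, J. (2025), "High-Accuracy List-Decodable Mean Estimation," arXiv:2511.17822.

Gazit, H., Miller, G. L., and Teng, S.-H. (1988), "Optimal Tree Contraction in the EREW Model," in *Concurrent Computations*, New York: Plenum.

Har-Peled, S. and Jones, M. (2019), "Journey to the Center of the Point Set," arXiv:1712.02949.

Ivkov, M. and Kothari, P. K. (2022), "List-Decodable Covariance Estimation," arXiv:2206.10942.

Mizera, I. and Müller, C. H. (2004), "Location-Scale Depth," *Journal of the American Statistical Association*, 99, 949–966.

Pettie, S. (2006), "An Inverse-Ackermann Type Lower Bound for Online Minimum Spanning Tree Verification," *Combinatorica*, 26, 207–230.

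Sleator, D. D. and Tarjan, R. E. (1983), "A Data Structure for Dynamic Trees," *Journal of Computer and System Sciences*, 26, 362–391.

Yao, A. C. (1982), "Space-Time Tradeoff for Answering Range Queries," in *Proceedings of the 14th ACM Symposium on Theory of Computing*.

## Appendix

**Proof of Lemma 1.** Let $x<y$, and let $\lambda$ be the least integer power of two with $\lambda\ge q(y-x)$. Call the shift $j/q$ bad if $(x+j/q,\,y+j/q]$ contains a multiple of $\lambda$. For any other shift, the two points lie in a common dyadic interval of length $\lambda<2q(y-x)$.

If $\lambda\ge2$, no shift is bad. If $\lambda\le1$, two bad shifts would place $(j-j')/(q\lambda)$ at distance less than $1/q$ from an integer. This is impossible, because $q$ is odd and $0<|j-j'|<q$. So each pair of points of $V$ excludes at most one shift, and there are fewer than $q$ pairs. □

**Proof of Lemma 2.** Suppose that there are counterexamples for $M\to\infty$. We pass to subsequences freely, and assume that the distribution of the ordered points of $V$ among the branches and parts does not depend on $M$.

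*Normalization.* In case (i), choose $b\in V$ in a branch at $K$ that does not lead to $J$. In both cases, choose $a\in V$ outside the branch at $J$ containing $b$. The path from $a$ to $b$ visits $J$ and then $K$. Let $T$ be its top vertex.

For an inner vertex $I$ of this path, put $\rho_I=|I|/|T|$ if $a\in I$, and $\rho_I=|T|/|I|$ if $b\in I$. These numbers increase along the path. Define
$$
f_I(y)=\frac1{\rho_I}\,\frac{y-a}{b-y}.
$$
Let $\xi$ be the affine coordinate that maps $I$ onto $[0,1)$. If $a\in I$, then
$$
f_I=\frac{\xi-\xi(a)}{(b-a)/|T|-\rho_I(\xi-\xi(a))},\qquad \frac1{2q}\le\frac{|b-a|}{|T|}\le1,\quad \rho_I\le1 .
$$
If $b\in I$, an analogous formula holds for $1/f_I$. Thus $f_I$, as a function of $\xi$, stays in a compact set of Möbius transformations. Two consequences follow for $I=J$ and $I=K$.

- The sets $f_I(\Gamma_I)$ become dense in the circle.
- Points of $V$ in different branches at $I$ have different limits under $f_I$. Indeed, one of them lies in $I$, and adaptedness makes their distance at least $|I|/(2q)$.

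Put $\rho=\rho_K/\rho_J\ge1$, so that $f_K=f_J/\rho$. We work in the coordinate $f_J$. We may assume that $\rho$ converges in $[1,\infty]$, and that every point of $V$ has limits
$$
x=\lim f_J,\qquad z=\lim(-1/f_K)
$$
in $\mathbb R\cup\{\infty\}$.

If $\rho$ is bounded, a *cluster* is the set of all points with a given value of $x$. If $\rho\to\infty$, then $x$ and $z$ are never both finite, and a cluster is the set of all points with a given finite $x$, or with a given finite $z$. In either case, a cluster is a cyclic interval of $V$ that lies in a single branch at $J$ and in a single branch at $K$. We claim:

$(\ast)$ *Deleting at most two clusters cannot leave two arcs with fewer than $m$ points each.*

Here a cut between clusters may replace either deletion. In case (ii), each cluster lies in one of $U,W,O$, so one of these three parts remains intact in one arc. In case (i), the two outer branches at $J$ together contain at least $m$ points, so one deletion or cut must fall within them. The other must fall within the outer branches at $K$. Each then removes fewer than $m$ points, which gives $t<4m$, a contradiction.

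Call a collection of planar vectors *robust* if every open halfplane bounded by a line through the origin contains at least $m$ of them. By compactness of the unit circle, robustness survives small perturbations. It is also preserved by invertible linear maps and by positive rescaling of individual vectors.

*Bounded $\rho$.* The crossings in $\Lambda(J,K)$ become dense. It therefore suffices to find a fit with $\sigma>0$ for which the vectors $\psi_\theta$ of the limit configuration are robust.

Work in the Klein disk, and call an open arc *small* if it carries fewer than $m$ limit points, counted with multiplicity. There are finitely many small arcs whose ends are two distinct limit points. To each, assign the convex part of the open disk strictly on the opposite side of its chord.

Any three of these arcs miss some limit point $v$, since $t\ge3m$. The closures of those among the three that end at $v$ cannot cover the circle, by $(\ast)$. Join $v$ by a chord to another boundary point outside these closures. Near $v$, the interior of this chord lies in all three convex sets.

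By Helly's theorem, all the convex sets have a common point $\theta$. If a chord through $\theta$ cut off a small open arc, we could enlarge that arc until its ends were limit points. These ends would be distinct by $(\ast)$, contrary to the choice of $\theta$. Hence $\theta$ has the required property.

*Unbounded $\rho$.* At least $m$ points have finite $x$, namely those outside the branch at $J$ containing $b$. At least $m$ have finite $z$, namely those outside the branch at $K$ containing $a$. Among the points with both limits infinite, let $n^+$ have positive $f_J$ and $n^-$ negative $f_J$. In the counts below, $x$ and $z$ refer to finite values only.

Consider the fit $(\mu,s\sqrt\rho)$ with $s>0$, and put $\varphi(x)=(x-\mu)/s^2$. Divide the second coordinate of each vector $\psi_\theta$ by $\rho$. After positive rescaling, the vectors of the three kinds of points converge to
$$
(\varphi(x),-1),\qquad(-z,1),\qquad(\pm1,0).
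$$
These limits are robust provided that, for every real $c$,
$$
\#\{\varphi(x)>c\}+n^++\#\{z<c\}\ge m,\qquad
\#\{\varphi(x)<c\}+n^-+\#\{z>c\}\ge m. \tag{1}
$$

Every pair $(\mu,s)$ is a limit of pairs that come from $\Lambda(J,K)$. To see this, take distinct nonzero $z_1,z_2$ and put $x_i=\mu+s^2z_i$. Choose grid points $a_i\to x_i$ and $b_i$ with $b_i/\rho\to-1/z_i$. The equations of the two arches,
$$
a_ib_i-\tilde\mu(a_i+b_i)+\tilde\mu^2+\tilde\sigma^2=0,
$$
divided by $\rho$, are linear in $\tilde\mu$ and $(\tilde\mu^2+\tilde\sigma^2)/\rho$. Their limit is a nonsingular system with solution $(\mu,s^2)$.

It remains to find an increasing affine $\varphi$ that satisfies (1). This problem is symmetric in $x$ and $z$. Since $t\ge4m$, we may assume that $n^++n^-+\#\{z\text{ finite}\}\ge2m$.

Let $\zeta$ be the smallest value of $z$ with $n^++\#\{z\le\zeta\}\ge m$. Then also $n^-+\#\{z\ge\zeta\}\ge m$. This is clear if $\zeta$ is the smallest value of all, and otherwise follows from the preceding assumption. Now consider
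$$
F_1(\xi)=\#\{x>\xi\}+n^++\#\{z<\zeta\},\qquad
F_2(\xi)=\#\{x<\xi\}+n^-+\#\{z>\zeta\}.
$$
There is a $\xi$ at which both are at least $m$. If $F_1$ never falls below $m$, take $\xi$ large. Otherwise, let $\xi_0$ be the first value of $x$ with $F_1(\xi_0)<m$. By $(\ast)$, $F_2(\xi_0)\ge m$, and any $\xi$ slightly below $\xi_0$ will do.

Choose an open interval around $\zeta$ that contains no other value of $z$. Put $\varphi(x)=\zeta+\kappa(x-\xi)$, with $\kappa>0$ so small that all $\varphi(x)$ lie in this interval. The first inequality in (1) then holds in each of three ranges:

- for $c>\zeta$, by the choice of $\zeta$;
- for $c\le\zeta$ in the interval, because $F_1(\xi)\ge m$;
- for smaller $c$, because all finite $x$ are counted.

The second inequality is symmetric. In both regimes, $\Lambda(J,K)$ eventually contains a fit with $D(\theta,V)\ge m$, a contradiction. □

**Proof of Lemma 3.** (i) The first two assertions are immediate. If $v\notin\mathcal C_i$, then $s(v)-s^*(v)<2^i$. Its light subtree thus has fewer than $2^i$ vertices and cannot meet $\mathcal C_i$.

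We also need a count. If $f=\lfloor s(v)/2^i\rfloor\ge1$, the subtree of $v$ contains at most $2f-1$ vertices of $\mathcal C_i$. This follows by induction, according to whether both, one, or neither of the children have subtrees of size at least $2^i$. In the middle case, $v\in\mathcal C_i$ only if $f$ exceeds the corresponding value for the heavy child. In particular, $|\mathcal C_i|\le4r/2^i$.

(ii) The path consists of a chain of heavy children that starts at its top vertex, and at most two pieces in light subtrees hanging from that chain. The intervals $(s^*(v),s(v)]$ along the chain are adjacent and contain no multiple of $2^{i+1}$. So the chain contains at most one vertex of $\mathcal C_i$. Each of the light subtrees has fewer than $2^{i+1}$ vertices, and hence at most one vertex of $\mathcal C_i$.

(iii) The functions $E_j$ are nondecreasing, and $E_j(i)>i$. Choose $i_1=E_p^{(s)}(0)$ with $i_1\le I<E_p(i_1)$. Whenever $i\le I<E_{j+1}(i)$, some $i'=E_j^{(s)}(i)$ with $s<\beta(i)$ satisfies $i'\le I<E_j(i')$. After $p$ steps, $i_p\le I<i_p+1$.

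(iv) By (i), each component of the complement of $\mathcal C_{i'}$ is adjacent to at most two vertices of $\mathcal C_{i'}$, one above it and one below. All degrees are at most three. Hence an admissible pair $(i,i')$ produces $O(r2^{-i})$ links, and it produces none if $2^{i'}\ge2r$.

Pairs of the second form contribute $O(r)$ links in total, since $\sum_i\beta(i)2^{-i}<\infty$. For $p=1$, there are $O(\log r)$ relevant pairs of the first form. For $j\ge2$, we have
$$
E_j(2x)\ge2A_j(x),\qquad E_j^{(s+1)}(0)\ge2A_{j+1}(s).
$$
The first inequality is clear for $j=2$, and it implies the second by iteration. The second implies the first for $j+1$, because $\beta(2x)\ge x+1$. So there are $O(\alpha_{p+1}(r))$ relevant pairs of the first form. □

**Proof of Theorem 3.** The bound on the size is immediate in case (a), and follows from Lemma 3(iv) in the other cases. Assume first that the datapoints are distinct. Suppose that no listed fit has $D(\theta,V)\ge m$. Use a tree adapted to $V$. All counts below refer to points of $V$.

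*The path.* Let $S$ be a vertex with at least $m$ points in its subtree, but fewer than $m$ under each child. More than $m$ points lie outside this subtree. Walk upward from $S$, and continue without turning back as long as some branch ahead contains at least $m$ points, always entering such a branch. The walk stops at an inner vertex $S'$.

The pair $S,S'$ satisfies Lemma 2(i). This settles case (a). In the other cases, it shows that $S$ and $S'$ are not linked.

The two outer branches at $S$ form the *end set* of $S$, and likewise at $S'$. Removing both end sets from the cyclic order leaves two arcs, the *sides*. Every other vertex of the path carries a third branch, which lies on one of the sides.

Let $I$ be the largest index for which the path meets $\mathcal C_I$, and choose a vertex $z_p=z_p'$ of the path in $\mathcal C_I$. Take $i_0,\dots,i_p$ from Lemma 3(iii). For $j<p$, let $z_j$ and $z_j'$ be the first vertices of $\mathcal C_{i_j}$ met from $S$ and from $S'$, respectively. By Lemma 3(ii), all pairs $(z_{j-1},z_j)$ and $(z_{j-1}',z_j')$ are links.

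*Stage* $j$ from $S$ consists of the vertices after $z_{j-1}$, up to and including $z_j$. Stages from $S'$ are defined in the same way. We omit $S$ and $S'$ from the stages, and assign $z_p$ only to the first half. Lemma 2(ii) yields two restrictions.

**(R1)** *Each stage carries fewer than $m$ points on each side.* Otherwise, orient its link as $(J,K)$ toward an end of the path different from $K$, and take $b$ in that end set. Let $U$ consist of all points carried on the offending side from $J$ to $K$, inclusive. Then $O$ contains one end set, $W$ contains the other, and Lemma 2(ii) applies.

**(R2)** *The points of the end set of $S$ and of its first stage form four consecutive groups: one side of the stage, the two outer branches at $S$, and the other side. No cut between groups leaves at least $m$ points in both parts.* Otherwise, Lemma 2(ii) applies to $(S,z_1)$. The same holds at $S'$.

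Each group in (R2) has fewer than $m$ points. Cutting at the first place where $m$ points have accumulated shows that the four groups together have fewer than $3m$. Therefore
$$
t<3m+3m+(2p-2)\,2m=(4p+2)m,
$$
which settles case (b).

*Case (c).* Now $t=4pm$. Call the stages other than the two first ones *inner*. The $2p-2$ inner stages together carry more than $(2p-2)2m-2m$ points. With (R1), this gives:

**(R3)** *No inner stage is empty, and any three inner stages together carry more than $m$ points on each side.*

Consider a plumb fit with $\mu=e$ on an arch from $l$ to $l'$, where $l<e<l'$. It is the crossing of the chords from $l$ to $l'$ and from $e$ to $\infty$. Every closed halfplane through it therefore contains one of the four arcs
$$
(-\infty,l],\qquad[l,e],\qquad[e,l'],\qquad[l',\infty). \tag{2}
$$
So for no listed plumb fit do all four arcs contain at least $m$ points.

Suppose that the top vertex of the path comes no later than $z_5$. Stages 6 to 11 then descend. Their vertices precede $z_{12}$ by (R3), so they are not in $\mathcal C_{i_{12}}$, while their descendant $z_{12}$ is. By Lemma 3(i), the path leaves each of them through its heavy child.

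Let $w$ be the first vertex of stage 9. For the plumb fit of $(w,w)$, the leaf $e$ lies under $z_{12}$. By (R3), stages 9 to 11 put more than $m$ points in each inner arc of (2), and stages 6 to 8 do the same for the outer arcs. This is a contradiction.

Hence the path ascends through the first five stages from $S$, and by the same argument from $S'$. In particular, stages 3 to 5 put more than $m$ points on either side of the subtree of $z_2$.

We claim that fewer than $4m$ points lie under $z_2$. Suppose not. By (R1), more than $2m$ points lie under $z_1$. Let $e$ be the $m$-th of them from the left. By (R1), it belongs to one of the two outer branches at $S$, say $B$.

Under $z_1$, fewer than $m$ points lie to the left of $B$. By (R2), fewer than $m$ lie to its right. Under $z_2$, each of these two counts is thus below $2m$. Since $B$ has fewer than $m$ points and the total is at least $4m$, each count also exceeds $m$.

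Now follow the tree from $e$ up to $z_1$. There are two possibilities.

- No vertex strictly below $z_1$ on this path belongs to $\mathcal C_{i_1}$. Then $(e,z_1)$ is a link. By the choice of $e$, its plumb fit has at least $m$ points in each arc of (2).
- Some vertex does. Let $v$ be the highest one. By the definition of $z_1$, the vertex $v$ is strictly below $S$, so all its leaves belong to $B$. The path from $v$ to $z_2$ meets $\mathcal C_{i_2}$ at most at its ends, so $(v,z_2)$ is a link. By the preceding counts, its plumb fit has at least $m$ points in each arc of (2).

Both are impossible, which proves the claim. The same claim holds for $z_2'$. Consequently,
$$
t<4m+4m+(2p-4)\,2m=4pm,
$$
a contradiction.

*Ties.* Approximate the data by distinct points, and discard all fits outside the lifted convex hull. The lists are then bounded in size and in position, so they converge along a subsequence. The function $D$ is upper semicontinuous jointly in the fit and the datapoints, because strict inequalities $u^T\psi_\theta(y)<0$ survive small perturbations. The limit list therefore has the required property. □

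**Proof of Lemma 4.** Write $j=j_{k+1}$, $I_i=[l_i,r_i]$, and $I_i'=[l_i',r_i']$. For the geometric part of the argument, let $I_k$ be to the left of $I_k'$.

If $D(\theta,V)\ge2$, then $\theta$ lies in the lifted convex hull of $V\setminus\{v\}$ for every $v\in V$. This has the following consequences:

- $0<\sigma\le L_j/2$, so that $c\le j$ by (H1);
- $\theta$ is not below any arch whose ends are points of $V$ with at most one point of $V$ between them;
- $\theta$ is not above the arch from $l_{k-1}$ to $r_k'$, nor above the arch from $l_k$ to $r_{k-1}'$.

*The case $c<j$.* Suppose that $c<j_{i+2}$ for some $0\le i\le k-1$. Put $r_0=l_1$ and $l_0=r_1$, and likewise for the primed points.

Consider three consecutive points of $V$ that lie in one of the ranges $[l_k,l_i]$, $[r_i,l_i']$, and $[r_i',r_k']$. By (H1), the outer two of them, $a<b$, satisfy $b-a\ge g_{j_{i+2}}>10\sigma^2$. If $\mu\in[a+\frac14,b-\frac14]$, then
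$$
(\mu-a)(b-\mu)\ge(b-a)/8>\sigma^2,
$$
which is forbidden. Within each range, these forbidden intervals overlap, since points of $V$ are at least 1 apart. We also have $l_{k-1}\le\mu\le r_{k-1}'$. Hence
$$
\mu\in(l_i-\tfrac14,\ r_i+\tfrac14)\cup(l_i'-\tfrac14,\ r_i'+\tfrac14).
$$

For $i=0$, this set is empty, so $c\ge j_2$. If $j_{i+1}\le c<j_{i+2}$ with $i\ge1$, then $I_i$ or $I_i'$ must be the unique block of level $j_i$ within $1/4$ of $\mu$. There are $n_H/n_{j_i}$ blocks of that level, so this has probability at most $2n_{j_i}/n_H$.

*The case $c=j$.* The common parent of $I_k$ and $I_k'$ must contain $\mu$, which has probability at most $n_j/n_H$.

The fit is not below the arch from $r_{k-1}$ to $l_k'$, and not above the arch from $l_{k-1}$ to $r_k'$. By continuity, it lies on an arch from $I_{k-1}$ to $I_k'$. Symmetrically, it lies on an arch from $I_k$ to $I_{k-1}'$.

If $\sigma\ge h_j$, then (H2) leaves at most two of the $n_j/2$ pairs of children. The probability is then at most $4/n_H$.

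If $\sigma<h_j$, then $\mu$ is within $2\sigma^2/g_j<g_j/2$ of one end of such an arch. So one of $I_k,I_k'$ is the child nearest to $\mu$, and the other is at distance more than $g_j/2$ from $\mu$. Rename them, if necessary, so that $I_k$ is the nearest one.

On $I_k'$, the derivative of $\iota_\theta$ is at most $4\sigma^2/g_j^2<1/L_{j-1}$. The interval $\iota_\theta(I_k')$ is therefore shorter than 1. It meets at most one block of level $j_{k-1}$, and this block must be $I_{k-1}$. The probability is at most
$$
\frac{n_j}{n_H}\cdot\frac2{n_{j-1}+1}\cdot\frac{n_{j_{k-1}}}{n_{j-1}}=\frac{2n_{j_{k-1}}}{n_H}.\qquad\square
$$

**Proof of the upper bounds in Theorems 1 and 2.** Let $F^{-1}$ be the quantile function of $P$. Given $t$, put $r=\lceil t/\varepsilon\rceil$, and take as datapoints $F^{-1}(i/(r+1))$ for $i=1,\dots,r$.

If $\varepsilon Q\le P$, then $Q$ is the image under $F^{-1}$ of a probability on $(0,1)$ with density at most $1/\varepsilon$. Divide $(0,1)$ into $t$ intervals of mass $1/t$ for this probability. Each is longer than $1/(r+1)$, so it contains a point $i/(r+1)$ in its interior. Selecting one from each gives a collection $V$ of $t$ datapoints.

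The preimage of any interval under $F^{-1}$ splits at most two of the $t$ pieces. Hence, for every fit,
$$
d(\theta,Q)\ge\bigl(D(\theta,V)-2\bigr)/t .
$$
Now take $m$ large in Theorem 3. Case (a) gives the upper bound in Theorem 1(ii). Case (b) with $p=1$ gives Theorem 1(iii). Cases (b) and (c) with $p=k-1$ give Theorem 2(ii).

For Theorem 1(i), list the $r$ fits $(y,0)$ at the datapoints, and the $O(r^4)$ crossings of their arches. By the centerpoint theorem, the set where $D(\theta,V)\ge t/3$ is nonempty. In the lifted plane, it is an intersection of convex hulls of subcollections of $V$. Its extreme points are therefore listed. It remains to take $t$ large. □

**Proof of the lower bounds in Theorem 1.** Let $P$ be uniform on $r=\lfloor s/\varepsilon\rfloor$ distinct points. The uniform distribution $Q$ on any $s$ of them satisfies $\varepsilon Q\le P$. So if $\delta>1/s$, a list must contain a fit with $D(\theta,V)\ge2$ for every $s$-point subset $V$.

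For (i), take $s=4$ and generic data. The only fit with $D(\theta,V)\ge2$ is the crossing of the diagonals of $V$. These $\binom r4$ crossings are distinct.

For (ii), take $s=6$ and $\lfloor r/3\rfloor$ generic centers with smallest spacing $\gamma$. Replace each center $e$ by the triple $e-\tau,e,e+\tau$, and add any remaining points arbitrarily. Let $V$ consist of two triples. As in the case $c=j$ of Lemma 4, a fit with $D(\theta,V)\ge2$ has $\sigma>0$, and it lies on an arch from the center of either triple to the interval spanned by the other.

For small $\tau$, genericity and compactness show that a fit with $\sigma\ge\gamma/6$ serves at most two pairs of triples. If $\sigma<\gamma/6$, one of the two triples must be the one nearest to $\mu$, and the image of its center under $\iota_\theta$ determines the other. So at least $\frac12\binom{\lfloor r/3\rfloor}2$ fits are needed. □

**Proof of Theorem 2(i).** We use the preceding reduction with $s=4k$. Define
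$$
G_1(j)=j+2,\qquad G_{i+1}(j)=G_i^{(n_j)}(j+1).
$$
Given $H$, let $w$ be the largest integer with $G_{k-1}^{(w)}(1)\le H$. We may assume that $H$ is large, so that $w\ge1$. Choose the levels at random, as follows:

- $j_2$ is uniform on $\{G_{k-1}^{(u)}(1):0\le u<w\}$;
- given $j_i$, for $2\le i<k$, the level $j_{i+1}$ is uniform on $\{G_{k-i}^{(u)}(j_i+1):0\le u<n_{j_i}\}$.

For $2\le i\le k$, call $[j_i,G_{k-i+1}(j_i))$ the *window* of $j_i$. By backward induction, it contains $j_i,\dots,j_{k+1}$. In particular, $j_{k+1}\le H$. At each step, the windows of the possible choices are disjoint.

Fix $c$. It lies in the window of $j_2$ with probability at most $1/w$. For $i\ge2$, the conditional probability that $j_{i+1}\le c\le j_{k+1}$, given $j_2,\dots,j_i$, is at most $1/n_{j_i}$. It is zero unless $c$ lies in the window of $j_2$.

Since $n_{j_1}=1$, each term of the sum in Lemma 4 has expectation at most $1/w$. Any single fit thus serves the random double chain with probability at most $4k/(n_Hw)$. So at least $n_Hw/(4k)$ listed fits must have $\mu$ in the block.

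We next estimate $w$. For each $i\ge2$, there is a constant $c_i$ such that $G_i(j)\le A_i^{(c_i)}(j)$ for all $j\ge1$. For $i=2$, this follows from $G_2(j)=j+1+2n_j$. The inductive step follows from
$$
G_{i+1}(j)\le A_i^{(c_in_j)}(j+1)\le A_{i+1}(c_in_j+j)
$$
and $n_j<2^{2^j}$. Since $k\ge3$, we obtain $G_{k-1}^{(u)}(1)\le A_k(c_{k-1}u)$, and hence $w=\Omega(\alpha_k(H))$.

Finally, let $H$ be the largest integer with $4n_H\le r$. Take $\lfloor r/(4n_H)\rfloor$ disjoint blocks of level $H$, and add arbitrary points to bring the total to $r$. The fits needed for different blocks are distinct, so any list has at least $rw/(32k)$ elements.

We have $H\ge\log_2\log_2r-O(1)$, and $A_k(x+1)\ge2^{A_k(x)}$ for $k\ge3$. Therefore $\alpha_k(H)\ge\alpha_k(r)-O(1)$. With $r=\lfloor4k/\varepsilon\rfloor$, the assertion follows. □
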